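\documentclass[aps,pre,nofootinbib]{revtex4}
\usepackage{amsmath,amssymb}
\newcommand{\x}{{\bf x}}
\newcommand{\y}{{\bf y}}
\newcommand{\E}{{\mathbb E}}
\newcommand{\PP}{{\mathbb P}}
\newcommand{\ZZ}{{\mathbb Z}}
\newcommand{\F}{{\cal F}}
\newcommand{\Ov}{{\rm O}}
\newcommand{\cov}{{\rm Cov}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newenvironment{pf}{\par\noindent{\it Proof.} }{\hfill$\Box$\par\medskip}

\begin{document}

\title{The value of a supervised pixel in an ordered Ising image under strong noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
An image drawn from the ordered phase of the square-lattice Ising
ferromagnet is observed through binary symmetric noise with error
probability $\epsilon$. The true values of a fraction $\rho$ of its pixels
may then be requested. How many restoration errors does one request
remove, and how does this number depend on the smoothness of the image? We
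prove that for a small budget and a strong noise the optimal number is
asymptotically $\ln(1/\rho)/(1-2\epsilon)^2$. Here the image size tends to
infinity first, then $\rho\to0$, and then $\epsilon\to1/2$, while the
coupling is fixed at any value above the critical one. Neither the coupling
nor the magnetization enters the answer. It is attained with one round of
requests, and sequential strategies cannot improve its leading order. In
the same regime, the global and local strategies proposed earlier for this
model remove a bounded number of errors per request. The optimal requests
go to rare regions, where the observation leaves both Ising phases equally
likely. We construct enough such regions via a sequential test between the
two phases that fails to terminate.
\end{abstract}

\maketitle

\section{Introduction}

The Ising ferromagnet is the basic prior for restoring black-and-white
images \cite{geman,nishimori}. Xie, Deng, Deng and Allahverdyan \cite{xie}
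made this problem active: having seen the noisy image, the restorer may
request the true values of a fraction $\rho$ of the pixels. Choosing such
requests optimally is hard for general graphical models \cite{krause}.
Ref.~\cite{xie} found the optimum for the mean-field prior, and tested two
rules numerically on the square lattice. The global rule samples the pixels
whose observed colour is in the minority. The local rule samples those
whose observed colour contradicts the Bayesian estimate.

Within one phase of the mean-field model the posterior factorizes, so that
a request can repair only the requested pixel. On a lattice it repairs
other pixels too. Hence there is an exchange rate between requests and
removed errors, which we call the yield. One expects it to depend on the
coupling $J$, since it is the coupling that carries information from one
pixel to another.

Here we find the optimal yield for a small budget and a strong noise, at
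every $J$ above the critical value $J_c$. It is asymptotically equal to
\begin{equation}
\label{law}
\frac{\ln(1/\rho)}{t^2},\qquad t\equiv1-2\epsilon ,
\end{equation}
where $\epsilon$ is the error probability of the noise. Theorem \ref{main}
gives the order of limits. Thus $J$ drops out.

The following heuristic argument explains why. Let $m$ be the spontaneous
magnetization. The observed pixels have mean $mt$, and a region of area $a$
looks neutral with probability about $e^{-m^2t^2a/2}$. The whole budget can
therefore be spent on neutral regions of area
$a\simeq2\ln(1/\rho)/(m^2t^2)$. Suppose that such a region is entirely in
the plus phase or entirely in the minus phase, with equal posterior
probabilities. A requested pixel has correlation $m$ with the phase, and so
does every other pixel. The request then removes $m^2a/2$ errors, and $m$
cancels. These regions are analogous to the rare regions of Griffiths
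\cite{griffiths}.

The supposition is the difficult point. Binary noise puts a field of fixed
modulus on every pixel, and in two dimensions an independent random field
destroys the coexistence of phases \cite{aw}. Coexistence is known for the
checkerboard pattern. At low temperatures this underlies the
non-Gibbsianness of noisy Ising measures \cite{efhr}, and Jiang and Lang
\cite{jl} recently proved it for weak fields at every $J>J_c$. But a single
pattern has probability roughly $2^{-a}$, which is far too small for
(\ref{law}). We need a family of patterns whose probability has the same
leading exponent as that of all neutral patterns. We obtain it by demanding
that Wald's sequential test \cite{wald} between the two phases does not
terminate. We must also compensate the surface tension against the
surrounding phase, and show that no sequential strategy does better.

For $J<J_c$ a bounded yield follows from the inequality of Ding, Song and
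Sun \cite{dss}; see section \ref{pools}. Reconstruction of global
observables from few spins is studied in \cite{gp}. We know of no
published asymptotics for the yield in the ordered phase. Our upper bound
combines \cite{dss} with the exchange of clusters between two replicas
\cite{cmr,ahp}. Like Huang and Xia \cite{hx}, who work at $J_c$, we use the
fact that a posterior replica has the prior law after averaging over
observations. Our lower bound uses an induction on the stability of both
phases, in the spirit of Pirogov--Sinai theory \cite{zahradnik}. As in
\cite{dlx}, we reach all $J>J_c$ by comparing contours with their
zero-field counterparts. The balance between a weak bulk field and surface
tension is familiar from \cite{ss}.

Section \ref{gen} defines the yield, states the result and lists the known
facts that we use. Section \ref{upper} proves the upper bound. Section
\ref{neutral} constructs observations that favour neither phase, and
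section \ref{lower} turns them into a strategy. These two sections do not
rely on section \ref{upper}. A summary follows. Appendix derives the
standard zero-field estimates in the form needed here.

\section{Formulation of the problem and the main result}
\label{gen}

\subsection{Image, noise and overlap}

Fix $J>J_c=\frac12\ln(1+\sqrt2)$. Let $\mu^\pm$ be the plus and minus Gibbs
states on $\ZZ^2$ for the weight $\exp(J\sum_{\{i,k\}}x_ix_k)$, where
$x_i=\pm1$ and the sum is over nearest neighbours. Put $m=\mu^+(x_0)>0$.
The configuration $\x$ is drawn from $\mu^+$, and the image is its
restriction to a square $\Lambda$ of $N$ pixels. (We use this window instead
of the periodic lattice of \cite{xie}.) The observation
$\y=(y_i)_{i\in\Lambda}$ is obtained by flipping each pixel independently
with probability $\epsilon\in(0,1/2)$:
\begin{equation}
\PP(\y|\x)=\prod_{i\in\Lambda}\frac{e^{hx_iy_i}}{2\cosh h},\qquad
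t=\tanh h=1-2\epsilon .
\end{equation}
An estimate $\xi_i=\pm1$ has overlap
$\frac1N\E\sum_{i\in\Lambda}\xi_ix_i$. Given any information $\F$, the best
estimate is $\xi_i={\rm sign}\,\E[x_i|\F]$.

\subsection{Supervising and its yield}

A strategy sees $\y$ and then requests pixels of $\Lambda$ one at a time.
Its choices may depend on earlier answers and on independent randomness.
It is a {\it one-round} strategy if they do not depend on the answers. As
in the mean-field analysis of \cite{xie}, the budget is imposed on average:
the mean number of requests is at most $\rho N$. Let $\Ov_N(\rho)$ be the
supremum of the overlap over all strategies. The optimal yield
\begin{equation}
Y_N(\rho)=\frac{\Ov_N(\rho)-\Ov_N(0)}{2\rho}
\end{equation}
is the mean number of errors removed per allowed request. The yield of a
particular strategy is defined in the same way. Ref.~\cite{xie} excludes the
supervised pixels from the overlap; this changes the yield by at most a
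constant. Define
\begin{equation}
\kappa^+=\limsup_{\rho\to0}\limsup_{N\to\infty}\frac{Y_N(\rho)}{\ln(1/\rho)},
\qquad
\kappa^-=\liminf_{\rho\to0}\liminf_{N\to\infty}\frac{Y_N(\rho)}{\ln(1/\rho)} .
\end{equation}
The two rules of \cite{xie} draw $\lfloor\rho N\rfloor$ pixels uniformly
from a pool (or take the whole pool, if it is smaller). The global pool is
$\{i:y_i\ne{\rm sign}\sum_ky_k\}$, and the local pool is
$\{i:y_i\ne{\rm sign}\,\E[x_i|\y]\}$.

\begin{theorem}
\label{main}
Fix $J>J_c$.

(a) We have
\begin{equation}
\lim_{t\to0}t^2\kappa^-=\lim_{t\to0}t^2\kappa^+=1 .
\end{equation}
The same holds if only one-round strategies are allowed.

(b) $\kappa^+<\infty$ for every $t\in(0,1)$.

(c) As $N\to\infty$ and then $\rho\to0$, the yield of the global rule stays
bounded for every $t\in(0,1)$. That of the local rule stays bounded for
every $t\in(0,m)$.
\end{theorem}

\subsection{Known properties of the Ising model}
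\label{facts}

Distances and diameters refer to the maximum norm. Paths and clusters use
nearest neighbours, while $*$-paths may also make diagonal steps. We write
$B_r(i)$ for the square of radius $r$ around $i$, and $|\partial A|$ for the
number of edges leaving a set $A$. Positive constants $c,C$ depend only on
$J$, unless stated otherwise.

\subsubsection{Boundary conditions}

For a field $g$ of finite support, let
$\mu^\pm_g\propto e^{\sum g_ix_i}\mu^\pm$. Let $\mu^\pm_{U,g}$ be the Ising
measure with this field and all spins outside the finite set $U$ fixed to
$\pm$. We omit $g$ when it is zero. By the FKG inequality, $\mu^+_{U,g}$
dominates the measure with any other boundary condition, and it decreases
stochastically to $\mu^+_g$ as $U$ grows.

Let $U\subset U'$, and draw $\x$ from $\mu^+_{U',g}$ or from $\mu^+_g$. Turn
to plus all minus clusters that meet $U^c$. The result dominates
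$\mu^+_{U,g}$: given these clusters, the remaining spins have the plus
boundary condition on a subset of $U$. We call this the {\it erasing
property}. It implies
\begin{equation}
\label{mono}
0\le\mu^+_{U,g}(x_i)-\mu^+_g(x_i)\le
2\mu^+_g(\hbox{a minus path joins $i$ to $U^c$}).
\end{equation}
By monotone coupling, the total variation distance between these two laws
on any set of sites is at most the sum of the differences (\ref{mono}) over
that set. The same holds with the signs exchanged.

Theorem 1.1 of \cite{dss} states that the influence of the boundary is
largest at zero field. For arbitrary $g$, including the values $\pm\infty$
that pin spins,
\begin{equation}
\label{DSS}
\mu^+_{B_r(i),g}(x_i)-\mu^-_{B_r(i),g}(x_i)\le2m_r,\qquad
m_r\equiv\mu^+_{B_r(i)}(x_i).
\end{equation}
Note that $m_r\to m$ as $r\to\infty$.

\subsubsection{Blocks}

Fix $0<\delta<m$ and divide $\ZZ^2$ into $L\times L$ blocks. A block is
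{\it good with label} $s=\pm$ if its mean spin is within $\delta$ of $sm$,
and no $*$-path of spins $-s$ leads from within distance 1 of the block to
distance $L$ from it. Otherwise it is bad. The standard coarse graining
\cite{pisztora} gives (see Appendix)
\begin{equation}
\label{block}
\mu^+(\hbox{$b$ given blocks are all bad})\le p_L^{\,b},\qquad
p_L\to0\ \hbox{ as }L\to\infty .
\end{equation}
At most $C_*^b$ connected sets of $b$ blocks contain a given block, where
$C_*$ is an absolute constant.

\subsubsection{Walls}

A {\it wall} $\gamma$ is a connected component of the set of dual edges that
separate unequal spins, and $|\gamma|$ is its number of edges. For a finite
family $\Gamma$ of disjoint walls, let $\Pi(\Gamma)$ consist of the four
sites around each of their vertices. Let $s^\Gamma$ be the configuration
that is plus at infinity and has exactly the walls $\Gamma$. Put
$E_\Gamma=\{\x=s^\Gamma\hbox{ on }\Pi(\Gamma)\}$. On $E_\Gamma$ all members
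of $\Gamma$ are walls of $\x$. Note that $|\Pi(\gamma)|\le4|\gamma|$, and
that the spins of either sign in $\Pi(\gamma)$ form a $*$-connected set.
Appendix deduces from (\ref{block}) that
\begin{equation}
\label{wall}
\mu^+(\hbox{a wall of length at least $k$ passes through a given dual vertex})
\le C_1e^{-c_1k}.
\end{equation}
It also shows that, in a square of side $O(n)$ with $n$ large,
\begin{equation}
\label{walls}
\mu^+(\hbox{the walls of diameter at least $n^{1/10}$ in the square have total length at least $k$})
\le Ce^{-ck}.
\end{equation}
Almost surely each minus $*$-path is enclosed by an outermost wall $\gamma$,
and $E_\gamma$ holds for this wall. Thus
\begin{equation}
\label{peierls}
\mu^+_g(\hbox{a minus $*$-path leads from $i$ to distance $r$})\le
\sum_{\gamma\ {\rm encloses}\ i,\ |\gamma|\ge r}\mu^+_g(E_\gamma).
\end{equation}
A wall of length $k$ that encloses $i$ passes through one of $k$ given dual
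vertices. Choose $C_0\ge1$ and $c_0>0$ such that
$\sum_{k\ge r}kC_1e^{-c_1k/2}\le C_0e^{-c_0r}$. We call $g$ {\it stable} if
for all $i$, all $r$ and both signs
\begin{equation}
\label{stable}
\mu^\pm_g(\hbox{a $*$-path of spins $\mp$ leads from $i$ to distance $r$})
\le C_0e^{-c_0r}.
\end{equation}
By (\ref{wall}, \ref{peierls}), the zero field is stable.

\subsubsection{The cost of a droplet}

Let $\Lambda_n$ be an $n\times n$ square. Ioffe's large deviation theorem
\cite{ioffe} gives $\tau,v_0>0$ such that for every fixed $v\in(0,v_0)$
\begin{equation}
\label{wulff}
\lim_{n\to\infty}\frac1n\ln\mu^+_{\Lambda_n}
\Big(\sum_{i\in\Lambda_n}(m-x_i)\ge2mvn^2\Big)=-\tau\sqrt v .
\end{equation}
We need neither the value of $\tau$ nor the shape of the droplet.

\section{Upper bound for all strategies}
\label{upper}

In this section constants may also depend on $t,r,L,\delta$, but not on $N$,
$\rho$ or the strategy.

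\subsection{The gain is bounded by the posterior susceptibility}

Let $\F_j$ be the information available just before pixel $j$ is requested,
or the final information if it is never requested. Given $\F_j$, the law of
$\x$ is $\mu^+_{h\y}$ with the previously requested spins pinned. Since
$x_j=\pm1$, learning $x_j$ changes the posterior mean of $x_i$ by an amount
whose mean modulus is $|\cov(x_i,x_j|\F_j)|$. These covariances are
nonnegative. The optimal overlap is the average modulus of the posterior
means, so the triangle inequality gives
\begin{equation}
\label{gain}
N\times(\hbox{gain in overlap})\le
\sum_{j\in\Lambda}\E\big[\chi_j;\ j\hbox{ is requested}\big],\qquad
\chi_j=\sum_{i\in\ZZ^2}\cov(x_i,x_j|\F_j).
\end{equation}

\subsection{Two replicas}
\label{replicas}

Fix $j$. Given $\F_j$, let $\x'$ be an independent copy of $\x$. Then
$(\x',\y)$ has the same unconditional law as $(\x,\y)$. If
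$x_i=x_k\ne x'_i=x'_k$, declare the edge $\{i,k\}$ open with probability
$1-e^{-4J}$, independently. All other edges are closed.

Exchanging $\x$ and $\x'$ on a finite open cluster preserves the joint law
given $\F_j$ \cite{cmr,ahp}. Indeed, a closed edge between two sites of
disagreement has weight $e^{-2J}$ for either relative sign, and all other
weights are unchanged. An open cluster with more than one site is a
connected minus set in $\x$ or in $\x'$. By (\ref{stable}) at $g=0$, its
diameter has an exponential tail under the unconditional law.

Write $B=B_r(j)$. Let $D$ be the union of all blocks that meet the open
cluster of some site of $B_{r+1}(j)$. It is a connected set of blocks. Put
\begin{equation}
Z=\frac12\Big|\sum_{i\in D}(x_i-x_i')\Big| .
\end{equation}
Let $a$ be the mean of $x_j$ given $\F_j$ and the spins outside $B$, and let
$a'$ be the same function of $\x'$. These depend only on the spins adjacent
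to $B$. For $i\notin B$,
\[
\cov(x_i,x_j|\F_j)=\tfrac12\E[(a-a')(x_i-x'_i)|\F_j].
\]
If $i\notin D$, the exchange on the cluster of $i$ fixes $a,a',D$ and
reverses $x_i-x'_i$. This event therefore contributes zero. Summing over $i$
we get
\[
\chi_j\le3|B|+\E\big[\,|a-a'|\,Z\,\big|\F_j\big].
\]
By (\ref{DSS}), $a$ lies in an interval of length $2m_r$, whichever spins
are pinned. Two independent variables with a common distribution function
$F$ have mean distance $\int2F(1-F)$. Hence $\E[|a-a'|\,|\F_j]\le m_r$, and
for every $V>0$
\begin{equation}
\label{chi}
\chi_j\le3|B|+m_rV+2\,\E[(Z-V)_+|\F_j].
\end{equation}
The factor $m_r$ is the first of the two factors $m$ in the heuristic
argument.

\subsection{Large disagreements are rare}

Since $Z\le|D|$, the tail of the cluster diameters gives
\begin{equation}
\label{edge}
\E[Z;\,D\not\subset\Lambda]\le Ce^{-c\,{\rm dist}(j,\Lambda^c)} .
\end{equation}
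The sum of these terms over $j$ is $O(\sqrt N)$.

Now let $D\subset\Lambda$ consist of $b$ blocks. Call a block {\it mixed} if
it is good in both replicas, with opposite labels. Apart from a bounded
number of blocks near $j$, every block of $D$ is joined to distance $L$ by
an open path. This path has one sign in $\x$ and the other in $\x'$. Such a
block is therefore either mixed or bad in one of the replicas. For large $b$
we distinguish two cases.

{\it At least $\delta b$ blocks of $D$ are not mixed.} Then at least
$\delta b/4$ of them are bad in the same replica. By (\ref{block}), the
probability is at most
\begin{equation}
\label{case1}
2(2C_*)^b\,p_L^{\,\delta b/4}.
\end{equation}
Here we only use $Z\le L^2b$.

{\it More than $(1-\delta)b$ blocks of $D$ are mixed.} Then
$Z\le(m+2\delta)L^2b$. Sum the $y_i$ over the mixed blocks, each multiplied
by the label of its block in $\x$. The sum formed with the labels in $\x'$ is
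its negative, so one of the two sums is nonpositive. Fix the blocks and the
labels, and condition on a replica that has these labels. The summands are
then independent, equal to $\pm1$, and have average mean at least
$(m-\delta)t$. Hoeffding's inequality \cite{hoeffding} and a union bound
show that this case has probability at most
\begin{equation}
\label{case2}
2(3C_*)^b\exp\big[-\tfrac12(1-\delta)(m-\delta)^2t^2L^2b\big].
\end{equation}

Summing (\ref{case1}, \ref{case2}) over $b$, we get
$\PP(Z>V,\,D\subset\Lambda)\le Ce^{-\alpha V}$, provided that
\begin{equation}
\label{alpha}
\alpha\equiv\min\left[\frac{\frac\delta4\ln\frac1{p_L}-\ln(2C_*)}{L^2},\
\frac{\frac12(1-\delta)(m-\delta)^2t^2L^2-\ln(3C_*)}{(m+2\delta)L^2}\right]
\end{equation}
is positive. Insert this in (\ref{gain}, \ref{chi}, \ref{edge}) with
$V=\alpha^{-1}\ln(1/\rho)$. Then
$\limsup_NY_N(\rho)\le m_r\ln(1/\rho)/(2\alpha)+C$. As $r$ is arbitrary,
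\begin{equation}
\kappa^+\le\frac m{2\alpha}.
\end{equation}
For any $t$ we have $\alpha>0$ when $L$ is large. This proves Theorem
\ref{main}(b).

Next take $L=\lceil1/(\delta t)\rceil$ and let $t\to0$ at a fixed small
$\delta$. Since $p_L\to0$, the minimum in (\ref{alpha}) is given by its
second entry, which is at least $\frac12mt^2[1-O(\delta)]$. Letting
$\delta\to0$ we conclude that
\begin{equation}
\label{UB}
\limsup_{t\to0}t^2\kappa^+\le1 .
\end{equation}

\subsection{Sampling from a large pool has a bounded yield}
\label{pools}

For a one-round strategy with the requested set ${\cal S}$, take the
replicas given $\y$ alone. Let $\xi$ be the estimate after supervising. Then
$\E[\xi_ix'_i]\le\E|\E[x_i|\y]|$, so the gain at $i$ is at most
$\E[\xi_i(x_i-x'_i)]$. The exchange argument bounds this by twice the
probability that the open cluster of $i$ meets ${\cal S}$.

Suppose that the pool has at least $pN$ pixels with probability tending to
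one. On this event $\PP(j\in{\cal S}|\y)\le\rho/p$. Given $\y$, the set
${\cal S}$ is independent of the clusters, whose unconditional mean size is
bounded. The yield is thus at most $C/p+o(1)$ as $N\to\infty$.

The density of the global pool tends to $(1-mt)/2$. Let $\hat\xi$ be the
unsupervised estimate. The size of the local pool is
\[
\tfrac12\sum_i|\hat\xi_i-y_i|\ge\tfrac12\sum_i(\hat\xi_i-y_i)\E[x_i|\y]
\ge\tfrac12\E\Big[\sum_i(x_i-x_iy_i)\Big|\y\Big].
\]
Divided by $N$, the last expression tends in mean to $(m-t)/2$. This proves
Theorem \ref{main}(c).

Neither restriction in Theorem \ref{main}(a) can simply be dropped. For
$J<J_c$, Corollary 1.3 of \cite{dss} bounds $\chi_j$ by the finite
zero-field susceptibility. For $h\ge4J+1$, the replicas disagree at a site
with conditional probability at most $2/(1+e^2)<1/3$, given all other
spins, and counting paths bounds $\chi_j$. In both cases (\ref{gain}) gives
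a bounded yield.

\section{Observations that favour neither phase}
\label{neutral}

From now on $h$ is small. In this section $o(1)$ refers to $h\to0$, and is
uniform in the sets and patterns involved.

\subsection{A sequential test that does not terminate}

Let $W\subset\ZZ^2$ be finite. Cut the plane into horizontal strips of
height $\ell=\lceil h^{-1/2}\rceil$. Order the sites of $W$ strip by strip,
and column by column within a strip. For a pattern $\y\in\{\pm1\}^W$, let
$g^k$ equal $hy_i$ on the first $k$ sites and zero elsewhere. The
log-likelihood ratio of the two phases after $k$ observations is
\begin{equation}
S_k=\ln\frac{\mu^+(e^{\sum_ig^k_ix_i})}{\mu^-(e^{\sum_ig^k_ix_i})}.
\end{equation}
We call $\y$ {\it balanced} if $|S_k|<K\equiv h^{-1/4}$ for all $k\le|W|$.
Initial segments of a balanced pattern are balanced, and so is its negative.
If $i$ is the $k$th site, then
\begin{equation}
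\label{step}
d_i\equiv S_k-S_{k-1}=\ln\frac{1+ta^+y_i}{1+ta^-y_i},\qquad
a^\pm=\mu^\pm_{g^{k-1}}(x_i).
\end{equation}
Thus $|d_i|\le2h$. Put $d_i=0$ outside $W$.

\begin{lemma}
\label{disc}
If $\y$ is balanced, then $|\sum_{i\in A}d_i|\le4h^{1/4}|\partial A|$ for
every finite set $A$.
\end{lemma}

\begin{pf}
Consider one strip, and let $e$ be the number of horizontal edges in it that
leave $A$. Some row contains at most $e/\ell$ of them. Let $A'$ be the union
of those columns of the strip whose site in this row belongs to $A$. It
consists of at most $e/(2\ell)$ runs of consecutive columns. Over each run
the $d_i$ telescope to a sum of modulus at most $2K$. Hence
$|\sum_{A'}d_i|\le Ke/\ell\le h^{1/4}e$. Within the strip, $A$ and $A'$
differ only in columns that contain a vertical edge leaving $A$. Each such
column contributes at most $2h\ell\le4h^{1/2}$. Now sum over the strips.
\end{pf}

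\subsection{Both phases survive a balanced observation}

Let $A$ and $\Pi$ be finite sets such that $\Pi$ contains both ends of every
edge leaving $A$. Let $s=-1$ on $A$ and $s=+1$ elsewhere. We call the event
$E=\{\x=s\hbox{ on }\Pi\}$ a {\it frame}. The events $E_\Gamma$ are frames.

\begin{lemma}
\label{compare}
For $h$ small enough, every balanced $\y$ gives a stable field $g=h\y$, and
every frame satisfies
\begin{equation}
\label{ratio}
\left|\ln\frac{\mu^+_g(E)}{\mu^+(E)}\right|\le Ch^{1/4}|\Pi| .
\end{equation}
\end{lemma}

\begin{pf}
We use induction on $|W|$. Thus $g^0,\dots,g^{|W|-1}$ are stable. Switching
on the field site by site gives
\[
\ln\frac{\mu^+_g(E)}{\mu^+(E)}=\sum_k
\ln\frac{1+ty_i\,\mu^+_{g^{k-1}}(x_i|E)}{1+ty_i\,\mu^+_{g^{k-1}}(x_i)},
\]
where $i$ is the $k$th site. Given $E$, the spins in $A$ have the minus
boundary condition, and those outside $A$ have the plus one. By
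(\ref{mono}, \ref{stable}) and monotonicity,
\[
\big|\mu^+_{g^{k-1}}(x_i|E)-\mu^{s_i}_{g^{k-1}}(x_i)\big|\le
2C_0e^{-c_0\,{\rm dist}(i,\Pi)} .
\]
Replace the conditional means by $\mu^{s_i}_{g^{k-1}}(x_i)$. This changes
the sum by at most $Ch|\Pi|$. The terms with $i\notin A$ now vanish, and
those with $i\in A$ equal $-d_i$. Lemma \ref{disc} and
$|\partial A|\le2|\Pi|$ give (\ref{ratio}), with $C$ depending only on $C_0$
and $c_0$.

Take $h$ so small that $4Ch^{1/4}\le c_1/2$. Then
$\mu^+_g(E_\gamma)\le e^{c_1|\gamma|/2}\mu^+(E_\gamma)$. Now
(\ref{wall}, \ref{peierls}) give (\ref{stable}) for $\mu^+_g$, with the same
$C_0$ and $c_0$. Applying this argument to $-\y$ gives (\ref{stable}) for
$\mu^-_g$, and closes the induction.
\end{pf}

The two phases are also locally close to those at zero field. Let $g=h\y$
with $\y$ balanced, and put $r=\lceil h^{-1/4}\rceil$. Let $B_r(i)$ and
$B_r(j)$ be at distance at least 2 from each other and contained in $U$,
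which is finite or equal to $\ZZ^2$. By (\ref{mono}, \ref{stable}),
replacing $U$ by these two squares changes the law of $(x_i,x_j)$ by
$O(e^{-c_0r})$. Removing the field then changes it by $O(hr^2)$. Hence
\begin{equation}
\label{local}
\mu^\pm_{U,g}(x_i)=\pm m+o(1),\qquad\mu^\pm_{U,g}(x_ix_j)=m^2+o(1).
\end{equation}
For $g=0$ the same holds as $r\to\infty$. In particular, $a^\pm=\pm m+o(1)$
in (\ref{step}) as long as the test has not terminated, and then
\begin{equation}
\label{dy}
d_i=2mh\,[y_i+o(1)].
\end{equation}

\subsection{The probability of a balanced observation}

\begin{lemma}
\label{prob}
For $W\subset\Lambda$, the observation is balanced on $W$ with probability at
least
\[
\exp\big(-K/2-\tfrac12[1+o(1)]m^2t^2|W|\big).
\]
\end{lemma}

\begin{pf}
Condition on a balanced initial segment, and let $S$ be the current value of
the test. The next observation $y=\pm1$ has probability $(1+ta^+y)/2$ and
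gives the increment $d(y)$ of (\ref{step}). Put
\[
w(y)=\tfrac12(1+ta^+y)e^{-d(y)/2}=\tfrac12\sqrt{(1+ta^+y)(1+ta^-y)} .
\]
The sums $\sum_yw$ and $\sum_ywd$ are even in $t$. Expanding them, we find
\[
\sum_yw=1-\tfrac18t^2(a^+-a^-)^2+O(t^4),\qquad\sum_ywd=O(t^4).
\]
Let $\omega=\pi/(2K)$. Define $\psi(S)=\cos\omega S$ for $|S|<K$, and
$\psi(S)=0$ otherwise. We claim that
\begin{equation}
\label{sub}
\sum_yw(y)\,\psi(S+d(y))\ge\big(1-\tfrac12[1+o(1)]m^2t^2\big)\psi(S).
\end{equation}

Since $\psi(S+d)\ge\cos\omega(S+d)$, the addition formula bounds the left
side from below by
\[
\Big[\sum_yw-O(\omega^2t^2)\Big]\psi(S)-O(\omega t^4+\omega^3t^3).
\]
If $K-|S|\ge mh/10$, then $\psi(S)\ge c\,\omega h$. Both errors are then
$o(t^2)\psi(S)$, and (\ref{sub}) follows. If $K-|S|<mh/10$, then
$\psi(S)\le\omega mh/10$. By (\ref{dy}), one of the two values of $y$ moves
$S$ towards zero by at least $mh$, and it has $w\ge1/3$. Its term alone is at
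least $\frac13\cdot\frac2\pi\omega mh\ge\psi(S)$.

Eq.~(\ref{sub}) says that the mean of $e^{-S_k/2}\psi(S_k)$, restricted to
balanced segments, is multiplied at each step by at least
$1-\frac12[1+o(1)]m^2t^2$. This quantity starts at 1 and never exceeds
$e^{K/2}$. The lemma follows.
\end{pf}

\section{Asymptotically optimal supervising}
\label{lower}

A balanced region is still surrounded by the plus phase, which makes its
reversal unlikely. We now compensate this by changing a number of observed
pixels proportional to its diameter. This does not affect the leading
exponent in Lemma \ref{prob}.

Let $R$ be a large integer, and put
\begin{equation}
n=R^{10},\qquad v=v_0/2,\qquad\sigma=\tau\sqrt v\,n .
\end{equation}
In this section $o(1)$ denotes a quantity that vanishes when first
$n\to\infty$ and then $h\to0$, uniformly in the balanced pattern and in
$\Lambda$. In statements at zero field it just refers to $n\to\infty$. An
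event is {\it negligible} if its probability is at most $Ce^{-4\sigma/m}$
for large $n$.

Let $\Lambda'$ be the square of side $qn$ concentric with $\Lambda_n$. By
(\ref{mono}, \ref{stable}), we can fix an odd $q=q(J)$ such that, for every
stable $g$,
\begin{equation}
\label{tv}
\hbox{the laws $\mu^+_g$ and $\mu^+_{\Lambda',g}$ on $\Lambda_n$ differ by at
most $Ce^{-4\sigma/m}$ in total variation.}
\end{equation}
We divide the plane into $R\times R$ {\it tiles}, aligned with $\Lambda_n$.

\subsection{Large walls determine the magnetization}

A wall is {\it large} if its diameter is at least $R$. For a configuration
$\x$ that is plus outside a finite set, let $\Gamma(\x)$ be the family of its
large walls and $|\Gamma(\x)|$ their total length. Let $A(\x)$ be the set
where $s^{\Gamma(\x)}=-1$. A small wall cannot enclose a large one, so
$\Gamma(\x)=\Gamma$ implies $E_\Gamma$. If $x_i\ne s_i^{\Gamma(\x)}$, then
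the spin cluster of $i$ is enclosed by a small wall, and has diameter less
than $R$.

\begin{lemma}
\label{large}
Let $U\subset\Lambda'$ be a union of tiles with $|\partial U|=O(n)$. Let
$g=0$, or $g=h\y$ with $\y$ balanced. Under $\mu^+_{U,g}$ the following hold.

(a) The probability of $\Gamma(\x)=\Gamma$ differs from its value at zero
field by a factor $\exp[O(h^{1/4}(|\Gamma|+n))]$.

(b) Outside a negligible event, $|\Gamma(\x)|=O(n)$.

(c) For each fixed $T\subset U$, outside a negligible event,
\begin{equation}
\label{mag}
\sum_{i\in T}(m-x_i)=2m|A(\x)\cap T|+o(n^2).
\end{equation}
\end{lemma}

\begin{pf}
(a) A small wall cannot enclose a tile. Hence $s^\Gamma=+1$ outside $U$ for
every possible $\Gamma$. Let $\Pi_0$ be the set of sites at distance 1 from
$U$. Then $\mu^+_{U,g}(E_\Gamma)$ is the ratio of the $\mu^+_g$-probabilities
of two frames, with pinned sets $\Pi(\Gamma)\cup\Pi_0$ and $\Pi_0$. Lemma
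\ref{compare} applies to both.

It remains to show that $\Gamma(\x)=\Gamma$ has probability at least $1/2$
given $E_\Gamma$. Any further large wall lies in a region with constant
boundary condition $s$. It produces there a $*$-path of spins $-s$ with
diameter at least $R-2$. By monotonicity and (\ref{stable}), this has
probability at most $Cn^2e^{-c_0R}$.

(b) The $\mu^+$-probability that all spins of $\Pi_0$ are plus is at least
$e^{-Cn}$. Thus (\ref{walls}) gives
$\mu^+_U(|\Gamma(\x)|\ge k)\le e^{Cn-ck}$. By (a), for small $h$ this
persists in the field $g$, with other constants.

(c) Divide the plane into squares $Q$ of side $R^2$, and let $\beta>0$. Call
$Q\subset U$ deviant if, for some sign $s$, the following both hold: no path
of spins $-s$ in $Q$ leads from the outer layer of $Q$ to distance $R$ from
that layer, and $|\sum_{i\in T\cap Q}(x_i-sm)|>\beta|Q|$.

Fix $s$. Reveal the spins outside $Q$, the outer layer, and the clusters of
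spins $-s$ attached to that layer. If the first condition holds, the
remaining spins have a law $\mu^s_{U',g}$, where $U'$ contains all sites of
$Q$ farther than $R+1$ from the layer. By (\ref{local}), the sum has second
moment $o(|Q|^2)$. We can therefore choose $\beta=o(1)$, independent of $n$,
such that $Q$ is deviant with probability at most $\beta/2$, whatever the
spins outside $Q$ are. At zero field any fixed $\beta$ will do. Comparison
with a binomial variable shows that deviant squares cover an area larger
than $\beta|\Lambda'|$ with probability at most $\exp(-c\beta n^2/R^4)$.
This is negligible, since $n^2/R^4=n^{8/5}$.

By (b), the squares that meet $\Pi(\Gamma(\x))$, or both $U$ and $U^c$, cover
an area $O(nR^4)=o(n^2)$. On any other square in $U$, the configuration
$s^{\Gamma(\x)}$ is a constant $s$, and the first condition holds for this
$s$. Summing over the squares gives (\ref{mag}).
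\end{pf}

\subsection{Choice of the region}

We need a region whose complete reversal is as cheap as any droplet of the
same area.

\begin{lemma}
\label{shape}
There is a union of tiles $W\subset\Lambda_n$, depending only on $n$ and $J$,
with $|\partial W|=O(n)$, $|W|=[v+o(1)]n^2$ and
\begin{equation}
\label{full}
\mu^+_W\big(|A(\x)|\ge[1-o(1)]|W|\big)\ge e^{-[1+o(1)]\sigma}.
\end{equation}
\end{lemma}

\begin{pf}
Apply (\ref{wulff}) at $v$ and at slightly larger values. Together with Lemma
\ref{large}(b,c), it shows that under $\mu^+_{\Lambda_n}$ the event
\[
|\Gamma(\x)|=O(n),\qquad|A(\x)|=[v+o(1)]n^2
\]
has probability at least $e^{-[1+o(1)]\sigma}$. On this event let $W(\x)$ be
the union of the tiles that meet $A(\x)$. Each large wall has length at least
$R$, so only $O(n/R)$ tiles meet $\Pi(\Gamma(\x))$. They include all boundary
tiles of $W(\x)$, and all its tiles not contained in $A(\x)$. Thus
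$|\partial W(\x)|=O(n)$ and $|W(\x)\setminus A(\x)|=O(nR)$. Moreover, $W(\x)$
is determined by the $O(n/R)$ tile sides on its boundary, so it takes
$e^{o(n)}$ values. One value $W$ therefore occurs with probability at least
$e^{-[1+o(1)]\sigma}$.

When it occurs, (\ref{mag}) gives $\sum_Wx_i\le-m|W|+o(n^2)$, apart from a
negligible event. The minus clusters that meet $W^c$ then have diameter less
than $R$, so erasing them changes this sum by $O(nR^2)=o(n^2)$. By the
erasing property, the same inequality has $\mu^+_W$-probability at least
$e^{-[1+o(1)]\sigma}$. Now (\ref{mag}) with $U=T=W$ gives (\ref{full}).
\end{pf}

Fix this $W$ and a balanced pattern on it. Let $g$ be the corresponding
field, and $W_+=\{i\in W:y_i=+1\}$. By Lemma \ref{disc} and (\ref{dy}), every
$A\subset W$ with $|\partial A|=O(n)$ satisfies
$|A\cap W_+|=|A|/2+o(n^2)$. Define
\begin{equation}
u(\x)=\frac{\sum_{i\in W_+}(m-x_i)}{2m|W_+|},\qquad
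\bar u(\x)=\frac{\sum_{i\in W}(m-x_i)}{2m|W|}.
\end{equation}
Both are decreasing functions of $\x$, bounded by $1/m$. Under
$\mu^+_{\Lambda',g}$ and under $\mu^+_{W,g}$, Lemma \ref{large}(b,c) shows
that both equal $|A(\x)\cap W|/|W|+o(1)$ outside a negligible event. They
measure the reversed fraction of $W$.

This has three consequences. First, by (\ref{tv}), there is $\beta=o(1)$ such
that
\[
X=\big\{|u-\bar u|>\beta\ \hbox{ or }\ u\notin[-\beta,1+\beta]\big\}
\]
is negligible under $\mu^+_g$. Second, (\ref{full}) and Lemma
\ref{large}(a,b) give
\begin{equation}
\label{rev}
\mu^+_{W,g}\big(u\ge1-o(1)\big)\ge e^{-[1+o(1)]\sigma}.
\end{equation}
Third, for each fixed $z\in(0,1]$,
\begin{equation}
\label{part}
\mu^+_g(u\ge z)\le e^{-[\sqrt z-o(1)]\sigma}.
\end{equation}
To see this, pass to $\mu^+_{\Lambda',g}$ by (\ref{tv}). Up to a negligible
event, $u\ge z$ implies $|A(\x)|\ge[zv-o(1)]n^2$ and $|\Gamma(\x)|=O(n)$.
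Lemma \ref{large}(a) removes the field at the price $e^{o(\sigma)}$. Then
apply (\ref{mag}) with $T=\Lambda'$, and (\ref{wulff}) in the square
$\Lambda'$, where the droplet occupies the fraction $zv/q^2$.

Define $I(\x)=4/m$ on $X$, and $I(\x)=\sqrt{\min(u_+,1)}$ elsewhere.
Splitting the range of $u$ into finitely many short intervals, we combine the
bounds on $X$ and on $u$ into
\begin{equation}
\label{moment}
\mu^+_g(e^{\sigma I})\le e^{o(\sigma)}.
\end{equation}

\subsection{Making the two phases equally likely}

Fix a small $\eta>0$, and put $M=\sum_{i\in W}x_i$. We call the full
observation $\y$ {\it ambiguous on} $W$ if, for both signs,
\begin{equation}
\label{amb}
\PP\big(\pm M\ge(m-3\eta)|W|\ \big|\ \y\big)\ge\tfrac12-\eta .
\end{equation}

\begin{lemma}
\label{ambiguous}
For $h<h_0(J,\eta)$, $n>n_0(J,\eta,h)$ and every $\Lambda\supset W$,
\begin{equation}
\label{pamb}
\PP(\y\hbox{ is ambiguous on }W)\ge\exp\big[-\tfrac12(1+\eta)m^2t^2|W|\big].
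\end{equation}
\end{lemma}

\begin{pf}
Fix a balanced pattern on $W$. Let $\nu$ be the posterior given all of $\y$.
Its conditional average over the observations outside $W$ is $\mu^+_g$. By
(\ref{moment}) and Markov's inequality, with conditional probability at least
$1/2$,
\begin{equation}
\label{nu}
\nu(e^{\sigma I})\le e^{o(\sigma)}.
\end{equation}
Fix such a $\y$. Then $H_0=\{u\ge-\beta\}$ has $\nu(H_0)\ge1/2$. On $W$, the
measure $\nu$ is dominated by $\mu^+_{W,g}$. Hence the decreasing event $H_1$
in (\ref{rev}) has $\nu(H_1)\ge e^{-[1+o(1)]\sigma}$.

Order $W_+$ uniformly at random, and let $T_k$ be its first $k$ sites.
Reverse the observed values on $T_k$, for
$0\le k\le k_*\equiv\lfloor\sigma/(2mh)\rfloor$. The posterior becomes
\[
\nu_k=\frac{F_k\,\nu}{\nu(F_k)},\qquad
F_k(\x)=\exp\Big[2h\sum_{i\in T_k}(m-x_i)\Big].
\]
Put $\lambda_k=4mhk/\sigma\in[0,2]$. For fixed $\x$, the mean of $\ln F_k$
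over the ordering is $\lambda_k\sigma u$. Hoeffding's inequalities also hold
for sampling without replacement \cite{hoeffding}. Thus the mean of
$F_ke^{-\lambda_k\sigma u}$ is at most $e^{2h^2k}\le e^{h\sigma/m}$. By
(\ref{nu}), Markov's inequality and a union bound over $k$, with probability
at least $2/3$ the ordering satisfies
\begin{equation}
\label{num}
\nu\big(F_k\,e^{\sigma(I-\lambda_ku)}\big)\le e^{o(\sigma)}
\quad\hbox{for all }k\le k_* .
\end{equation}

For $H=H_0,H_1$, Jensen's inequality gives
$\nu(F_k)\ge\nu(H)\exp\nu(\ln F_k|H)$. The exponent is again a sum over a
random sample, with mean $\lambda_k\sigma\nu(u|H)$. With probability tending
to one it lies within $n^{2/3}$ of this mean for all $k\le k_*$. Then
\begin{equation}
\label{den}
\nu(F_k)\ge e^{\sigma[(\lambda_k-1)_+-o(1)]}\quad\hbox{for all }k\le k_* .
\end{equation}
Fix an ordering that satisfies both (\ref{num}) and (\ref{den}). For every
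event $G$,
\begin{equation}
\label{tilt}
\frac1\sigma\ln\nu_k(G)\le\sup_G(\lambda_ku-I)-(\lambda_k-1)_++o(1).
\end{equation}
On $X$ we have $\lambda_ku-I\le-2/m$. Outside $X$, for
$\eta\le u\le1-\eta$,
\[
\lambda_ku-\sqrt u-(\lambda_k-1)_+\le u-\sqrt u\le-c(\eta)<0 .
\]
Partial reversals are thus suppressed by the concavity of the droplet cost.
For small $h$ and all $k\le k_*$, with $\nu_k$-probability tending to one as
$n\to\infty$, we have $\x\notin X$ and either $u<\eta$ or $u>1-\eta$.

By (\ref{tilt}), the first alternative has probability tending to one at
$k=0$, and the second at $k=k_*$, where $\lambda_k\to2$. One step in $k$
changes any probability by a factor of at most $e^{4h}$. Hence some $k$ has
$\frac12\le\nu_k(u>\frac12)\le\frac12e^{4h}$. Since $M=m(1-2\bar u)|W|$, the
modified observation is ambiguous.

Finally we count. The observations from which we started have total
probability at least half of that in Lemma \ref{prob}. The modification
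changes the probability of an observation by a factor of at most $e^{2hk_*}$.
Each result comes from at most $(n^2+1)^{k_*}$ observations. At fixed $h$
these factors are $e^{O(n\ln n)}$, while $|W|$ is of order $n^2$. This proves
(\ref{pamb}).
\end{pf}

\subsection{The strategy and its yield}

Let $\y$ be ambiguous on $W$. Request one uniformly chosen pixel $j\in W$,
and paint all of $W$ in its colour. By (\ref{amb}), the conditional mean of
$\sum_W\xi_ix_i$ becomes
\begin{equation}
\label{after}
\frac{\E[M^2|\y]}{|W|}\ge[m^2-O(\eta)]\,|W| .
\end{equation}

Without the request it is $\sum_W|\E[x_i|\y]|$, and we show that this is
small. Fix $r$ with $m_r\le m+\eta/2$. For small $h$, the mean of $x_i$ given
$\y$ and the spins outside $B_r(i)$ has modulus at most $m+\eta$. Let
$\zeta_i=\pm1$ be the sign of the total spin in $W\setminus B_r(i)$. For large
$n$ it equals ${\rm sign}\,M$ on both events in (\ref{amb}). Hence the numbers
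$b_i^\pm=\pm\E[x_i;\,\zeta_i=\pm1\,|\,\y]$ are at most
$(m+\eta)(\frac12+\eta)$, and
\[
|\E[x_i|\y]|=|b_i^+-b_i^-|=2\max(b_i^+,b_i^-)-\E[\zeta_ix_i|\y]
\le m-\E[x_i\,{\rm sign}\,M|\y]+O(\eta).
\]
Summing over $W$ and using (\ref{amb}) again,
\begin{equation}
\label{before}
\sum_{i\in W}|\E[x_i|\y]|\le m|W|-\E[\,|M|\,|\y]+O(\eta)|W|\le O(\eta)|W| .
\end{equation}

Given $\rho$, take the largest $n=R^{10}$ for which the right side of
(\ref{pamb}) is at least $\rho n^2$. The ratio of successive values of $n$
tends to one. Thus, as $\rho\to0$,
\begin{equation}
\label{area}
|W|\sim\frac{2\ln(1/\rho)}{(1+\eta)m^2t^2}.
\end{equation}
Pack $\Lambda$ with disjoint translates of $\Lambda_n$, each containing its
translate of $W$. Use a translate only if $\y$ is ambiguous on it, and toss an
independent coin so that the total probability of using it is exactly
$\rho n^2$. In each used translate make one request as above. Elsewhere keep
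the unsupervised estimate.

This is a one-round strategy. Its mean number of requests is at most $\rho N$,
and is asymptotic to $\rho N$ as $N\to\infty$. By
(\ref{after}, \ref{before}), each request removes on average at least
$\frac12[m^2-O(\eta)]|W|$ errors. Together with (\ref{area}) this gives
\begin{equation}
t^2\kappa^-\ge1-O(\eta)
\end{equation}
for all sufficiently small $t$. Since $\eta$ is arbitrary, this and
(\ref{UB}) prove Theorem \ref{main}(a).

\section{Summary}

We determined the optimal yield of active supervising in the ordered phase of
the square-lattice Ising model, in the successive limits $N\to\infty$,
$\rho\to0$ and $\epsilon\to1/2$. It equals $\ln(1/\rho)/(1-2\epsilon)^2$ to
leading order, for every fixed $J>J_c$. A weaker magnetization makes each
request less informative per unit area, but it makes the ambiguous regions
larger by the same factor. Seeing earlier answers does not change the leading
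order.

The global rule, which is optimal in the mean-field model, falls short of this
by an unbounded factor, and so does the local rule. Both sample from a positive
fraction of the image, whereas the logarithm comes from rare regions. This does
not conflict with the simulations of \cite{xie}, which use $\rho\ge0.05$. Our
theorem is asymptotic, and says nothing about budgets of that size or about the
cost of computing the strategy.

At a fixed strong noise we have bounded the ratio of the yield to $\ln(1/\rho)$
between two nearby constants, but have not shown that it converges as
$\rho\to0$. Our estimates are also not uniform as $J$ approaches $J_c$. The
convergence at fixed noise and the crossover to the critical regime are not
settled here.

\appendix

\section*{Appendix: Zero-field estimates}

\subsection{Bad blocks}

We recall why (\ref{block}) holds; cf.~\cite{pisztora}. The state $\mu^+$ is
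obtained from the random-cluster measure by giving the sign plus to the
infinite cluster, and independent fair signs to the finite clusters. For
$J>J_c$ the infinite-volume random-cluster measure is unique, and its infinite
cluster has density $m$ \cite{grimmett}. A dual open path leads from a given
point to distance $r$ with probability at most $Ce^{-cr}$, whatever the bonds
beyond that distance are. Indeed, this probability is bounded by the
plus-boundary magnetization at the dual coupling, which is below $J_c$; see
\cite{abf} and Eq.~(1.5) of \cite{dss}.

Condition on the bonds farther than $2L$ from a block. With probability tending
to one as $L\to\infty$, no dual open path of diameter $\sqrt L$ starts within
distance $3L/2$ of the block. All rectangles of size $2\sqrt L\times6\sqrt L$ in
this neighbourhood then have long-way open crossings. These form a connected
net of mesh $O(\sqrt L)$.

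The cluster of the net has density $m+o(1)$ in the block, with probability
tending to one. To see this, fix $r$. A site that is connected to distance $r$,
but not to the net, is surrounded by a dual circuit of diameter between $r$ and
$O(\sqrt L)$. This has probability at most $Ce^{-cr}$. By uniqueness of the
measure and a second moment bound, the density of sites connected to distance
$r$ converges in probability to its infinite-volume mean, uniformly in the
conditioning. That mean tends to $m$ as $r\to\infty$.

Suppose that these bond events hold, and let $s$ be the spin of the net. A
$*$-path of spins $-s$ cannot cross the net. All other clusters that meet the
block have $O(L)$ sites and independent signs. Their total spin in the block has
variance $O(L^3)$, and so is $o(L^2)$ with probability tending to one. The block
is then good.

Among $b$ blocks we can select at least $b/36$ whose $2L$-neighbourhoods are
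disjoint. For these, the bounds on failure of the bond events multiply by
successive conditioning. Given the bonds, the small clusters of different
selected blocks have independent signs. This gives (\ref{block}).

\subsection{Long walls}

Fix $\delta=m/2$, and $L$ such that $4C_*p_L\le1/2$. A wall of diameter at least
$5L$ is accompanied by $*$-paths of both signs. Hence every block that meets
$\Pi(\gamma)$ is bad. These blocks form a connected set, and there are at least
$c|\gamma|$ of them. Summing (\ref{block}) over connected sets gives
(\ref{wall}).

For (\ref{walls}), consider the $b$ blocks that meet the sets $\Pi(\gamma)$ of
all the walls in question. If the total length is at least $k$, then $b\ge ck$.
Each connected component contains at least $cn^{1/10}$ blocks, so there are
$O(bn^{-1/10})$ components. We can choose their sizes in at most $2^b$ ways, a
root for each in $O(n^2)$ ways, and their shapes in at most $C_*^b$ ways. For
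large $n$ this leaves at most $(4C_*)^b$ sets. Summing (\ref{block}) over them
gives (\ref{walls}).

\begin{thebibliography}{99}

\bibitem{geman} S. Geman and D. Geman, IEEE Trans. Pattern Anal. Mach. Intell.
{\bf 6}, 721 (1984).

\bibitem{nishimori} H. Nishimori and K. Y. M. Wong, Phys. Rev. E {\bf 60}, 132
(1999).

\bibitem{xie} R. Xie, S. Deng, W. Deng and A. E. Allahverdyan, {\it Active image
restoration}, arXiv:1809.08406.

\bibitem{krause} A. Krause and C. Guestrin, J. Artif. Intell. Res. {\bf 35}, 557
(2009).

\bibitem{griffiths} R. B. Griffiths, Phys. Rev. Lett. {\bf 23}, 17 (1969).

\bibitem{aw} Y. Imry and S.-k. Ma, Phys. Rev. Lett. {\bf 35}, 1399 (1975);
M. Aizenman and J. Wehr, Commun. Math. Phys. {\bf 130}, 489 (1990).

\bibitem{efhr} A. C. D. van Enter, R. Fern\'andez, F. den Hollander and F. Redig,
Commun. Math. Phys. {\bf 226}, 101 (2002).

\bibitem{jl} J. Jiang and S. Lang, {\it Phase transition in the
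antiferromagnetic Ising model with external field}, arXiv:2610.05184.

\bibitem{wald} A. Wald, {\it Sequential Analysis} (Wiley, New York, 1947).

\bibitem{dss} J. Ding, J. Song and R. Sun, {\it A new correlation inequality for
Ising models with external fields}, Probab. Theory Relat. Fields {\bf 186}, 477
(2023); arXiv:2107.09243.

\bibitem{gp} P. Galicza and G. Pete, {\it Sparse reconstruction in spin systems
II: Ising and other factor of IID measures}, arXiv:2406.09232.

\bibitem{cmr} L. Chayes, J. Machta and O. Redner, J. Stat. Phys. {\bf 93}, 17
(1998).

\bibitem{ahp} M. Aizenman, M. Harel and R. Peled, J. Stat. Phys. {\bf 180}, 304
(2020).

\bibitem{hx} F. Huang and A. Xia, {\it Planted measures and planar Ising
interfaces: Reconstruction, random-field limits, and quenched singularity},
arXiv:2612.27205.

\bibitem{zahradnik} M. Zahradn\'{\i}k, Commun. Math. Phys. {\bf 93}, 559 (1984).

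\bibitem{dlx} J. Ding, Y. Liu and A. Xia, {\it Long range order for
three-dimensional random field Ising model throughout the entire low temperature
regime}, arXiv:2209.13998.

\bibitem{ss} R. H. Schonmann and S. B. Shlosman, J. Stat. Phys. {\bf 83}, 867
(1996).

\bibitem{pisztora} A. Pisztora, Probab. Theory Relat. Fields {\bf 104}, 427
(1996); O. Couronn\'e and R. J. Messikh, Stochastic Process. Appl. {\bf 113}, 81
(2004).

\bibitem{ioffe} D. Ioffe, J. Stat. Phys. {\bf 74}, 411 (1994); Probab. Theory
Relat. Fields {\bf 102}, 313 (1995). For a review see T. Bodineau, D. Ioffe and
Y. Velenik, J. Math. Phys. {\bf 41}, 1033 (2000).

\bibitem{hoeffding} W. Hoeffding, J. Am. Stat. Assoc. {\bf 58}, 13 (1963).

\bibitem{grimmett} G. Grimmett, {\it The Random-Cluster Model} (Springer, Berlin,
2006).

\bibitem{abf} M. Aizenman, D. J. Barsky and R. Fern\'andez, J. Stat. Phys.
{\bf 47}, 343 (1987).

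\end{thebibliography}

\end{document}
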